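\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of rapid and slow mixing for the
ferromagnetic Potts model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bordewich, Greenhill and Patel proved that the Glauber dynamics for the
$q$-state ferromagnetic Potts model at activity $\lambda$ mixes rapidly on
connected graphs of maximum degree $\Delta$ when
$q>c_1\lambda^{\Delta-1+\eta}$, and slowly on almost all $\Delta$-regular
graphs when $q<c_2\lambda^{\Delta-1-1/(\Delta-1)-\eta}$. We give short
proofs of both statements, with the exponent $\Delta-1$ in each. For rapid
mixing we forbid some moves of the dynamics, after which a coupling of
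single-vertex updates succeeds and no block dynamics is needed. Slow mixing
follows from one first-moment calculation.
\end{abstract}

\section{Introduction}

The ferromagnetic Potts model is a distribution on the colourings of a graph
which favours equal colours on adjacent vertices. Bordewich, Greenhill and
Patel~\cite{BGP} nearly determined how many colours are needed for its
Glauber dynamics to mix rapidly on graphs of bounded degree. The purpose of
this paper is to give a simpler proof of their theorem.

\medskip
\noindent
{\bf Potts model.}\
Let $G=(V,E)$ be a graph on $n$ vertices, let $q\geq 2$ be an integer and let
$\lambda>1$ be a real number, the \emph{activity}. A \emph{configuration} is
an element of $\Omega=[q]^V$. If $\sigma\in\Omega$ has $\mu(\sigma)$
monochromatic edges then its \emph{weight} is
$w(\sigma)=\lambda^{\mu(\sigma)}$. The \emph{Gibbs distribution} is
$\pi=w/Z$, where $Z$ is the sum of all the weights.

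\medskip
\noindent
{\bf Glauber dynamics.}\
One step of the Glauber dynamics picks a uniformly random vertex $v$ and gives
it colour $c$ with probability proportional to $\lambda^{n_c}$, where $n_c$
counts the neighbours of $v$ coloured $c$. Coupling works well if the new
colour is always nearly uniform. When $\Delta$ neighbours of $v$ share a
colour, that colour has weight $\lambda^\Delta$, and so a direct coupling
needs $q$ to be at least of order $\lambda^\Delta$. The difficulty lies in
lowering this exponent by one.

\subsection{Definitions}

Let $P$ be the transition matrix of the Glauber dynamics, which is reversible
with respect to $\pi$. Its \emph{mixing time} is
\[
\tau(\varepsilon)=\max_{X\in\Omega}\,
\min\{t:\|P^t(X,\cdot)-\pi\|_{TV}\leq\varepsilon\}.
\]
The parameters $\Delta$, $q$ and $\lambda$ are fixed while $n$ grows. Mixing
is \emph{rapid} if $\tau(\varepsilon)$ is at most polynomial in $n$, and
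\emph{slow} if it is at least exponential in $n$. A property holds for
\emph{almost all} $\Delta$-regular graphs if a uniformly random
$\Delta$-regular graph on $[n]$ has it with probability tending to $1$, as
$n\to\infty$ with $\Delta n$ even.

\subsection{Results}

The main theorem of~\cite{BGP} is the following.

\begin{theorem}[{\cite[Theorem 1.2]{BGP}}]
\label{th:BGP}
For every integer $\Delta\geq 2$ and every $\eta\in(0,1)$ there exist
$c_1,c_2>0$ such that, for all integers $q\geq2$ and all $\lambda>1$, the
Glauber dynamics
\begin{enumerate}
\item[{\rm (i)}] mixes rapidly on connected graphs of maximum degree $\Delta$
if $q>c_1\lambda^{\Delta-1+\eta}$;
\item[{\rm (ii)}] mixes slowly on almost all $\Delta$-regular graphs if
$\Delta\geq3$ and $q<c_2\lambda^{\Delta-1-\frac{1}{\Delta-1}-\eta}$.
\end{enumerate}
\end{theorem}

Our argument gives a stronger statement, in which the two exponents agree.

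\begin{theorem}
\label{th:main}
Let $\Delta,q\geq2$ be integers, let $\lambda>1$ and let
$0<\varepsilon<\frac12$.
\begin{enumerate}
\item[{\rm (i)}] If $q\geq 48\Delta^2\lambda^{\Delta-1}$ then every connected
$n$-vertex graph of maximum degree $\Delta$ satisfies
\[
\tau(\varepsilon)\leq
\Big\lceil 2\lambda n\big(n\log(q\lambda^{\Delta/2})
+\log(\varepsilon^{-1})\big)\Big\rceil .
\]
\item[{\rm (ii)}] If $\Delta\geq3$ and $q\leq 8^{-\Delta}\lambda^{\Delta-1}$
then almost all $\Delta$-regular graphs satisfy
\[
\tau(\varepsilon)\geq\big(\tfrac12-\varepsilon\big)\,e^{n/(4\lambda)}.
\]
\end{enumerate}
\end{theorem}

Part (i) is proved in Section~\ref{se:rapid}. We take a breadth-first spanning
tree and forbid each vertex to move to or from the colour of its parent. No
available colour then has weight more than $\lambda^{\Delta-1}$, and a
single-vertex coupling bounds the spectral gap. Restoring the forbidden moves
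can only increase the gap. Part (ii) is proved in Section~\ref{se:slow}, by
bounding the expected weight of a bottleneck.

Three textbook facts are used without proof, and each is stated where it is
needed: the bound on mixing time in terms of the spectral gap, the
configuration model for regular graphs, and an estimate for multinomial
coefficients.

\subsection{Comparison with related results}

The proof of Theorem~\ref{th:BGP}(i) in~\cite{BGP} updates connected blocks of
about $1/\eta$ vertices. It estimates the partition function of a block under
every boundary condition by classifying the colourings of the block, couples
the block dynamics, and returns to the Glauber dynamics through a
multicommodity flow. Our proof has no blocks and no flow. The proof of
Theorem~\ref{th:BGP}(ii) in~\cite{BGP} combines an expansion estimate with an
extremal theorem for partition functions, obtained by decomposing a graph into
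forests. We need neither of these. Two ideas are retained from~\cite{BGP}: that
connectivity saves one edge per vertex, and that a Hamming sphere around a
constant configuration is a bottleneck. We do not consider the toroidal grid,
which serves there as a further illustration of the block method.

For $q,\Delta\geq3$, the uniqueness transition on the infinite
$\Delta$-regular tree occurs at an activity $\lambda_u$ of order
$q^{1/(\Delta-1)}$; see~\cite{Hag} and the appendix of~\cite{BGP}. On random
regular graphs this is now known to be the exact threshold.
Coja-Oghlan \textit{et al.}~\cite{CGGRSV} proved slow mixing for
$\lambda>\lambda_u$, and Blanca, Gheissari, Park and Zhang~\cite{BGPZ} proved
rapid mixing for $\lambda<\lambda_u$, both by much longer arguments. So the
range of slow mixing in Theorem~\ref{th:main}(ii) is not new. For arbitrary
graphs of maximum degree $\Delta$, rapid mixing up to $\lambda_u$ is recorded
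as open in~\cite{BGPZ}, and we have not found Theorem~\ref{th:main}(i) in the
literature. Blanca \textit{et al.}~\cite{BCCPSV} improved the mixing time in
Theorem~\ref{th:BGP}(i) from the $O(n^3\log n)$ of~\cite{BGP} to $O(n\log n)$,
by combining the coupling of~\cite{BGP} with spectral independence. Our bound
is $O(n^2)$.

The constraint in Section~\ref{se:rapid} is modelled on the East
process~\cite{JE,AD}. The closest precedent we know is due to Cancrini,
Martinelli, Roberto and Toninelli~\cite[Section~6]{CMRT}, who compare a
facilitated spin model on a connected graph with the East process on a rooted
spanning tree. Our analysis is a form of path coupling~\cite{BD}, applied to an
eigenfunction as in the work of Chen~\cite{Chen}, and we change the measure as
in the perturbation argument of Holley and Stroock~\cite{HS}.
Lemma~\ref{le:moment} is an elementary version of the link between first
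moments and matrix norms found by Galanis, \v{S}tefankovi\v{c} and
Vigoda~\cite{GSV} and applied to the ferromagnetic Potts model in~\cite{GSVY}.

Finally, the detailed form of Theorem~\ref{th:BGP}(ii) in~\cite{BGP} has an
exponential rate which is independent of $\lambda$, unlike the rate in
Theorem~\ref{th:main}(ii). This is not needed for either theorem above, but
the appendix shows how to recover such a rate.

\section{Mixing time upper bound}
\label{se:rapid}

Throughout this section $G$ is connected with maximum degree $\Delta$, and
$q\geq48\Delta^2\lambda^{\Delta-1}$. We define a constrained dynamics in
Section~\ref{se:constrained}, bound its spectral gap in
Section~\ref{se:coupling}, and transfer the bound to the Glauber dynamics in
Section~\ref{se:comparison}.

\subsection{Constrained dynamics}
\label{se:constrained}

Fix a root $\rho\in V$ and let $h(v)$ be the distance from $\rho$ to $v$. For
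each $v\neq\rho$ choose a neighbour $p(v)$ with $h(p(v))=h(v)-1$. We call
$p(v)$ the \emph{parent} of $v$, and $v$ a \emph{child} of $p(v)$. Since the
root has no parent, we lower its degree instead: let $G'$ be obtained from $G$
by deleting one edge at $\rho$. The weight function $w'$ of $G'$ satisfies
\begin{equation}
\label{eq:weights}
w'\leq w\leq\lambda w'.
\end{equation}
Distances, parents and neighbours refer to $G$ unless we say otherwise.

In a configuration $X$, a colour $c$ is \emph{allowed} at $v$ if $v=\rho$ or
$c\neq X(p(v))$. The vertex $v$ is \emph{frozen} if its own colour is not
allowed at $v$. The \emph{constrained update} at $v$ is as follows:
\begin{itemize}
\item if $v$ is frozen, do nothing;
\item otherwise give $v$ an allowed colour $c$ with probability proportional
to $\lambda^{n'_c}$, where $n'_c$ counts the neighbours of $v$ in $G'$
coloured $c$.
\end{itemize}
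Write $X\sim_v Y$ if this update can take $X$ to $Y$. That is, either $X=Y$,
or $X$ and $Y$ differ only at $v$ and $v$ is frozen in neither. This is an
equivalence relation, and the update resamples $X$ from its class with
probabilities proportional to $w'$.

\begin{lemma}
\label{le:basic}
\begin{enumerate}
\item[{\rm (a)}] If $v$ is not frozen then the constrained update at $v$
chooses each allowed colour with probability at least
$1/(q-1+\lambda^{\Delta-1})$.
\item[{\rm (b)}] Every configuration can be reached from every other by
constrained updates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $\Delta-1$ neighbours of $v$ in $G'$ have a colour allowed at $v$,
because the parent's colour is not allowed and the root has lost an edge.
Since $(\lambda^a-1)+(\lambda^b-1)\leq\lambda^{a+b}-1$ for $a,b\geq0$, the sum
of $\lambda^{n'_c}$ over the allowed colours is at most
$q+\lambda^{\Delta-1}-1$. Each term of this sum is at least~$1$.

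(b) We show by induction on $h(v)$ that $v$ can be given any colour $c$, with
all other vertices ending as they began. This is clear for the root. For
$v\neq\rho$, use induction to give $p(v)$ a colour different from $c$ and from
the colour of $v$, which is possible as $q\geq3$. Then recolour $v$ with $c$,
and use induction again to restore the colour of $p(v)$.
\end{proof}

\subsection{Coupling}
\label{se:coupling}

Let $K_v$ be the transition matrix of the constrained update at $v$, and put
\[
L=\sum_{v\in V}(I-K_v).
\]
A disagreement at one vertex has little effect on the updates of its
neighbours, except that it may freeze or release a child. We therefore make
changes far from the root cheap, by giving a change at $v$ the length
\[
\ell(v)=(4\Delta)^{-h(v)}.
\]

\begin{lemma}
\label{le:gap}
If $f:\Omega\to\mathbb{R}$ is not constant and $Lf=\gamma f$, then
$\gamma\geq\frac12$.
\end{lemma}

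\begin{proof}
By Lemma~\ref{le:basic}(b), some constrained update can change the value of
$f$. Hence we may scale $f$ so that
\begin{equation}
\label{eq:lip}
|f(X)-f(Y)|\leq\ell(v)\qquad\text{for all $v\in V$ and all $X\sim_v Y$,}
\end{equation}
while $f(A)-f(B)=\ell(u)$ for some vertex $u$ and some $A\sim_u B$. Then
\[
\gamma\,\ell(u)=\sum_{v\in V}D_v,\qquad\text{where}\quad
D_v=(f-K_vf)(A)-(f-K_vf)(B).
\]
As $A$ and $B$ lie in the same class of $\sim_u$, we have $K_uf(A)=K_uf(B)$,
and so $D_u=\ell(u)$.

Now let $v\neq u$, and let $(A',B')$ be any coupling of the constrained
updates of $A$ and $B$ at $v$. Then $D_v$ is the expectation of
\[
\big(f(A)-f(A')\big)-\big(f(B)-f(B')\big)
\;=\;\ell(u)-\big(f(A')-f(B')\big).
\]
By (\ref{eq:lip}), the left side is always at least $-2\ell(v)$, and the right
side is nonnegative whenever $A'\sim_u B'$. Therefore
\begin{equation}
\label{eq:Dv}
D_v\geq-2\,\ell(v)\,\Prob(A'\not\sim_u B').
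\end{equation}
There are three cases.

If $v$ is not a neighbour of $u$ then the new colour of $v$ has the same
distribution in both updates. Choosing the same colour in both gives
$A'\sim_u B'$, so $D_v\geq0$.

If $v$ is a child of $u$ then (\ref{eq:Dv}) gives
$D_v\geq-2\ell(v)=-\ell(u)/(2\Delta)$.

If $v$ is any other neighbour of $u$ then the same colours are allowed at $v$
in $A$ and in $B$, and $v$ is frozen in both or in neither. If it is frozen
then $D_v=0$. Otherwise, consider the allowed colours other than $A(u)$ and
$B(u)$, of which there are at least $q-3$. If both updates choose the same one
of these colours then $A'\sim_u B'$, even when $v$ is the parent of $u$. So
Lemma~\ref{le:basic}(a) provides a coupling with
\[
\Prob(A'\not\sim_u B')\leq 1-\frac{q-3}{q-1+\lambda^{\Delta-1}}
\leq\frac{3\lambda^{\Delta-1}}{q}\leq\frac{1}{16\Delta^2}.
\]
Since $h(v)\geq h(u)-1$, we have $\ell(v)\leq4\Delta\,\ell(u)$, and
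(\ref{eq:Dv}) again gives $D_v\geq-\ell(u)/(2\Delta)$.

The vertex $u$ has at most $\Delta$ neighbours, so summing over $v$ yields
$\gamma\,\ell(u)\geq\ell(u)/2$.
\end{proof}

\subsection{Glauber dynamics via comparison}
\label{se:comparison}

Every constrained move is a move of the Glauber dynamics, so the two chains
can be compared term by term. We use the following standard
bound~\cite[Theorem~12.4]{LP}. If a chain is reversible with respect to $\pi$,
and its eigenvalues on the functions of mean zero all lie in $[0,1-\gamma]$
for some $\gamma>0$, then
\begin{equation}
\label{eq:standard}
\tau(\varepsilon)\leq
\left\lceil\frac1\gamma\,\log\frac{1}{\varepsilon\min_X\pi(X)}\right\rceil.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Fix $f:\Omega\to\mathbb{R}$. For $C\subseteq\Omega$ let
\[
Q(C)=\min_{a\in\mathbb{R}}\,\sum_{X\in C}w(X)\,(f(X)-a)^2,
\]
and define $Q'(C)$ in the same way using $w'$. The minimum is attained at the
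weighted mean of $f$ on $C$. By (\ref{eq:weights}) we have
$Q(\Omega)\leq\lambda Q'(\Omega)$, and $Q'(C)\leq Q(R)$ whenever
$C\subseteq R$.

The matrix $K_v$ averages over the classes of $\sim_v$, so it is an orthogonal
projection for the inner product
$\langle f,g\rangle_{w'}=\sum_X w'(X)f(X)g(X)$. Thus $L$ is self-adjoint and
vanishes on constants, and Lemma~\ref{le:gap} gives
\[
\tfrac12\,Q'(\Omega)\leq\langle f,Lf\rangle_{w'}
=\sum_{v\in V}\ \sum_{\text{classes $C$ of $\sim_v$}}Q'(C).
\]
Call a set of $q$ configurations which agree outside $v$ a \emph{$v$-line}.
Each $v$-line consists of one class of $\sim_v$, together with at most one
configuration in which $v$ is frozen. The latter forms a class on its own,
with $Q'=0$. Hence
\[
Q(\Omega)\leq\lambda Q'(\Omega)
\leq2\lambda\sum_{v\in V}\ \sum_{\text{$v$-lines $R$}}Q(R)
=2\lambda n\,\langle f,(I-P)f\rangle_{w}.
\]
The last equality holds because the Glauber update at $v$ averages over
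$v$-lines with weights $w$, and $P$ is the mean of these $n$ orthogonal
projections. For the same reason $P$ has no negative eigenvalues. If $f$ has
mean zero under $\pi$ then $Q(\Omega)=\langle f,f\rangle_w$, so
(\ref{eq:standard}) applies with $\gamma=1/(2\lambda n)$. Finally,
$\pi(X)\geq1/Z\geq(q\lambda^{\Delta/2})^{-n}$ for all $X$.
\end{proof}

\section{Slow mixing}
\label{se:slow}

Let $\one$ be the configuration in which every vertex has colour $1$, and let
$S_r$ be the set of configurations in which exactly $r$ vertices do not have
colour $1$. Write $b(\sigma)$ for the number of edges which are not
monochromatic in $\sigma$, and put
\[
W_r=\frac{\pi(S_r)}{\pi(\one)}=\sum_{\sigma\in S_r}\lambda^{-b(\sigma)}.
\]
It is enough to find one $r$ for which this quantity is exponentially small.

\begin{lemma}
\label{le:bottleneck}
If $1\leq r\leq n/2$ then
$\tau(\varepsilon)\geq(\frac12-\varepsilon)/W_r$.
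\end{lemma}

\begin{proof}
Let $M$ be the set of configurations in which more than half of the vertices
have colour $1$. By symmetry, $\pi(M)\leq1/q\leq\frac12$. Started from $\one$,
the dynamics cannot leave $M$ without visiting $S_r$. Stationarity gives
$\pi(\one)P^s(\one,S_r)\leq\pi(S_r)$ for all $s$, so a visit occurs within $t$
steps with probability at most $tW_r$. Hence
$P^t(\one,M)-\pi(M)\geq\frac12-tW_r$.
\end{proof}

We estimate $W_r$ in the configuration model~\cite{Bol}. Give each vertex
$\Delta$ points, list all $N=\Delta n$ points in a uniformly random order, and
for $k=1,\ldots,N/2$ join the vertices which own the points in positions
$2k-1$ and $2k$. For fixed $\Delta$ and large $n$, the resulting multigraph is
simple with probability bounded away from zero, and conditioned on this event
it is a uniformly random $\Delta$-regular graph. Loops count as monochromatic.

A word in $[q]^m$ has \emph{type} $\alpha=(\alpha_1,\ldots,\alpha_q)$ if each
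letter $i$ occurs in it $\alpha_im$ times. When the set $T_m(\alpha)$ of such
words is nonempty, its size satisfies
\begin{equation}
\label{eq:types}
(m+1)^{-q}\prod_i\alpha_i^{-\alpha_im}\leq|T_m(\alpha)|
\leq\prod_i\alpha_i^{-\alpha_im},
\end{equation}
where $0^0=1$; see~\cite[Theorem~11.1.3]{CT}. We view configurations as words
of length $n$.

\begin{lemma}
\label{le:moment}
Let $\alpha$ be the type of a configuration. Put
$x_i=\alpha_i^{(\Delta-1)/\Delta}$ and
\[
F(\alpha)=\sum_i x_i^2+\frac1\lambda\sum_{i\neq j}x_ix_j,
\]
where the second sum is over ordered pairs. Then, in the configuration model,
\[
\E\sum_{\sigma\in T_n(\alpha)}\lambda^{-b(\sigma)}
\leq(N+1)^q\,F(\alpha)^{N/2}.
\]
\end{lemma}

\begin{proof}
Fix $\sigma\in T_n(\alpha)$ and give each point the colour of its vertex.
Reading the colours along the random list produces a uniformly random word
$z\in T_N(\alpha)$, and $b(\sigma)$ equals the number $d(z)$ of indices $k$
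with $z_{2k-1}\neq z_{2k}$. So the expectation in the statement equals
\[
\frac{|T_n(\alpha)|}{|T_N(\alpha)|}\sum_{z\in T_N(\alpha)}\lambda^{-d(z)}.
\]
By (\ref{eq:types}), for every $z\in T_N(\alpha)$ we have
\[
\frac{|T_n(\alpha)|}{|T_N(\alpha)|}
\leq(N+1)^q\prod_i\alpha_i^{(\Delta-1)\alpha_in}
=(N+1)^q\,x_{z_1}x_{z_2}\cdots x_{z_N}.
\]
Substitute this and extend the sum to all $z\in[q]^N$. The sum then factorises
over the $N/2$ pairs of positions, and each pair contributes $F(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
The assumption $2\leq q\leq8^{-\Delta}\lambda^{\Delta-1}$ forces $\lambda>8$.
Let $r=\lfloor n/\lambda\rfloor$ and $\beta=r/n$, so that
$\beta\leq1/\lambda<\frac18$. Consider any type $\alpha$ with
$\alpha_1=1-\beta$. As $\Delta\geq3$, we have $x_i^2\leq\alpha_i^{4/3}$ for
all $i$. For $i\geq2$ this is at most $\alpha_i/2$, because
$\alpha_i\leq\frac18$. Hence
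\[
\sum_i x_i^2\leq(1-\beta)+\frac\beta2=1-\frac\beta2.
\]
Next, H\"older's inequality gives
\[
y:=\sum_{i\geq2}x_i\leq\big(q\,\beta^{\Delta-1}\big)^{1/\Delta}\leq\frac18,
\qquad\text{so}\qquad
\sum_{i\neq j}x_ix_j\leq2y+y^2\leq\frac{17}{64}.
\]
Since $\beta\to1/\lambda$, for large $n$ all such types satisfy
\[
F(\alpha)\leq1-\frac\beta2+\frac{17}{64\lambda}\leq1-\frac{1}{5\lambda}.
\]
There are at most $(N+1)^q$ types and $N\geq3n$, so Lemma~\ref{le:moment}
shows that
\[
\E\,W_r\leq(N+1)^{2q}\,e^{-3n/(10\lambda)}.
\]
By Markov's inequality, $\Prob(W_r>e^{-n/(4\lambda)})\to0$, and this remains
true after conditioning on the multigraph being simple. Now apply
Lemma~\ref{le:bottleneck}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:BGP}]
For every $\eta$, take $c_1=48\Delta^2$ and $c_2=8^{-\Delta}$. Since
$\lambda>1$, the hypothesis of each part implies that of the corresponding
part of Theorem~\ref{th:main}.
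\end{proof}

\section*{Appendix}

Nothing above depends on this appendix. Given $\Delta\geq3$ and
$\eta\in(0,1)$, we find $\beta,c>0$, depending only on $\Delta$ and $\eta$,
such that if $q\leq c\lambda^{\Delta-1-\eta}$ then almost all $\Delta$-regular
graphs satisfy
$\tau(\varepsilon)\geq(\frac12-\varepsilon)\,2^{\lfloor\beta n\rfloor}$.

Here we quote a standard expansion property~\cite[Theorem~4.16]{HLW}: there is
$\beta\in(0,\frac12)$ such that, in almost all $\Delta$-regular graphs, at
least $(\Delta-2-\eta/2)|U|$ edges leave each set $U$ of at most $\beta n$
vertices. Take such a graph and let $r=\lfloor\beta n\rfloor\geq1$.

For $\sigma\in S_r$, let $U$ be the set of vertices not coloured $1$, and let
$H$ be the graph on $U$ formed by the monochromatic edges. If $H$ has $s$
isolated vertices then it has at most $k=(r+s)/2$ components. Adding the
number of edges of $G$ which leave $U$ to the numbers which leave the
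components of $H$ gives $2b(\sigma)$. Since $\Delta$ edges leave each isolated
vertex, and $s\leq r\leq 2k$, we obtain
\[
b(\sigma)\geq\Big(\Delta-2-\frac\eta2\Big)r+s
=(\Delta-1)k+\frac{(\Delta-3)(r-s)}{2}-\frac{\eta r}{2}
\geq(\Delta-1-\eta)k.
\]
At most $q^k$ configurations give rise to $H$, so for $c\leq1$ they contribute
at most $c^k\leq c^{r/2}$ to $W_r$. The number of choices for $H$ is at most
$\binom nr2^{\Delta r/2}\leq(2e\beta^{-1}2^{\Delta/2})^r$. Hence
$W_r\leq2^{-r}$ when $c$ is small enough, and Lemma~\ref{le:bottleneck} gives
the claim. \qed

\end{document}
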